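\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Equilibria and Reachability of an Octopus Tentacle: Direct Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fourth-order tentacle model of Cacace, Lai and Loreti has exactly one equilibrium for each $C^2$ control with values in $[-1,1]$, provided that the bending stiffness is positive and that the control stiffness vanishes, with its derivative, at the tip. We prove this theorem, including the formulas for shape and tension, in a few lines and without minimizing an energy. We then turn to their description of the points reached by the tip under a constant curvature bound. Its boundary statement is proved from scratch for every bound. Its identity between the reachable set and the interior of the Dubins reachable set is false as stated. We show that the identity holds, after one point is added, for all but countably many bounds, and that an exceptional bound exists.
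\end{abstract}
\maketitle

\section{Introduction}
An octopus shapes its arms by contracting muscles along their whole length, and soft manipulators are built to do the same. A basic question about any model of such a body is which shape results from a steady contraction. For the model introduced by Cacace, Lai and Loreti \cite{CLL}, the answer is the main theorem of that paper \cite[Proposition 1]{CLL}: the equilibrium is unique, and its curvature is an explicit multiple of the control. This theorem links the tentacle to the Dubins car and underlies the stationary control problems of \cite{CLL,CLL3}. Our aim is to give it a simpler proof.

The tentacle is a planar curve $q$, parametrized by arclength $s\in[0,1]$, with tension $\sigma$. The data are:
\begin{enumerate}
\item[-] a mass density $\rho$ and a bending stiffness $\varepsilon>0$;
\item[-] a curvature threshold $\omega$, enforced with stiffness $\nu$;
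\item[-] a control $u$ with values in $[-1,1]$, which drives the curvature towards $\omega u$ with stiffness $\mu$.
\end{enumerate}
The motion obeys
$$
\rho q_{tt}=\left(\sigma q_s-Hq_{ss}^\bot\right)_s-\left(Gq_{ss}+Hq_s^\bot\right)_{ss},\qquad |q_s|^2=1,
$$
where
\begin{equation}\label{GH}
G=\varepsilon+\nu\left(|q_{ss}|^2-\omega^2\right)_+,\qquad H=\mu\left(\omega u-q_s\times q_{ss}\right).
\end{equation}

The proof in \cite{CLL} takes an equilibrium to be a minimizer of the elastic potential, and finds the shape by minimizing pointwise. It then integrates the equation once to compute the tension. Since an equilibrium is a priori only a critical point, the first step needs a further argument. We remove the variational part altogether. After the single integration, the vector $m=Gq_{ss}+Hq_s^\bot$ is normal to the curve while its derivative is tangent. So $|m|$ is constant, and it is zero at the tip. Shape, tension and uniqueness all follow from $m=0$.

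We also revisit the other result stated as a proposition by these authors \cite[Proposition 3]{CLL}. For a constant curvature bound, it asserts that the set $R$ of tips of admissible smooth controls is the interior of the set $R'$ of tips of piecewise continuous controls. It also asserts that $\partial R$ consists of tips of curves made of two arcs, or of an arc and a segment. The identity cannot hold as stated, because the tip of the straight tentacle lies in $R\cap\partial R'$. We prove the boundary statement and an exact description of $R$ for every bound. We prove the identity, with the straight tip added, for all but countably many bounds, and we show that it does fail for some bound. We do not determine all the exceptional bounds.

The ideas we use have a long history. That an unloaded cantilever carries neither internal force nor internal couple is classical in rod theory \cite{Antman}. It is applied in \cite[Section IV]{Wang} to an octopus arm whose model is written from the start as a balance of forces and couples. Our proof brings this principle to the fourth-order system, through the integration already used in \cite{CLL} for the tension. The equilibrium theorem is extended to tentacles with inactive portions in \cite{CLL2}; our hypotheses allow such portions.

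The description of $\partial R'$ is due to Cockayne and Hall \cite{CH}, as is the fact that $R'$ can have a hole. Their theorem is quoted in \cite{CLL}, whereas we reprove what we need. Lemma \ref{open} below is the usual separation and fixed point argument for the maximum principle \cite{AS}. The two families of extremals in Lemma \ref{ext} are well known, see for instance \cite{Moser}. Discarding an extremal by producing a non-extremal curve with the same endpoint is a device of \cite{PPF}, also used in \cite{Bae}. All our statements about \cite{CLL} refer to its arXiv version of November 2018.

Section \ref{Sec:Model} contains the proof of the equilibrium theorem and is complete in itself. Section \ref{Sec:Reach}, which is independent of it, deals with reachability.

\section{The tentacle model at rest}\label{Sec:Model}
We write $e_2=(0,1)$, $x_+=\max\{x,0\}$ and, for $v,w\in\RR^2$,
$$v^\bot=(v_2,-v_1),\qquad v\times w=v\cdot w^\bot .$$
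These are the formulas displayed in \cite{CLL}. The rotation $\bot$ is clockwise, as stated in \cite{CLL3}.

\subsection{Stationary equations}
Let $\varepsilon,\nu,\mu,\omega\in C^2([0,1])$ be nonnegative, and let $G,H$ be given by \eqref{GH}. An equilibrium is a solution of
\begin{equation}\label{stat}
\left\{\begin{array}{ll}
\left(\sigma q_s-Hq_{ss}^\bot\right)_s-\left(Gq_{ss}+Hq_s^\bot\right)_{ss}=0&\mbox{in }(0,1)\\
|q_s|^2=1&\mbox{in }(0,1)\\
q(0)=0,\quad q_s(0)=-e_2\\
q_{ss}(1)=q_{sss}(1)=0,\quad\sigma(1)=0.
\end{array}\right.
\end{equation}
Since $G$ is a priori only Lipschitz, we read the first equation in the sense of distributions. This includes classical solutions, and the solution found below is classical.

\subsection{Equilibria}
\begin{proposition}[{\cite[Proposition 1]{CLL}}]\label{equil}
Suppose that $\varepsilon>0$ on $[0,1]$ and $\mu(1)=\mu_s(1)=0$, and set $\bar\omega=\mu\omega/(\mu+\varepsilon)$. For each $C^2$ control $u:[0,1]\to[-1,1]$, problem \eqref{stat} has exactly one solution $(q,\sigma)\in C^4([0,1])\times C^1([0,1])$, namely
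\begin{equation}\label{sol}
q(s)=\int_0^s\big(\sin\theta,-\cos\theta\big)\,d\xi,\qquad \theta(s)=\int_0^s\bar\omega u\,d\xi,\qquad \sigma=\varepsilon(\bar\omega u)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Given a solution, write $q_s=(\sin\theta,-\cos\theta)$ with $\theta(0)=0$, and put $\kappa=\theta_s$. Then $q_{ss}=-\kappa q_s^\bot$, $q_{ss}^\bot=\kappa q_s$ and $q_s\times q_{ss}=\kappa$. Hence the equation reads
\begin{equation}\label{bal}
m_{ss}=(\lambda q_s)_s,\qquad\mbox{where}\quad m:=(H-G\kappa)\,q_s^\bot,\quad\lambda:=\sigma-H\kappa .
\end{equation}
So $m$ is $C^1$ and $m_s-\lambda q_s$ is constant. As $s\to1$, both $\kappa$ and $\mu$ are $o(1-s)$, and therefore so is $m$. Thus $m$, $m_s$ and $\lambda$ vanish at $s=1$, and the constant is zero. It follows that
$$
\left(|m|^2\right)_s=2\lambda\,m\cdot q_s=0 .
$$
Hence $m\equiv0$, and then $\lambda\equiv0$. In other words,
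$$
(G+\mu)\kappa=\mu\omega u,\qquad\sigma=G\kappa^2 .
$$
Since $G>0$ and $|u|\le1$, the first equality gives $|\kappa|\le\omega$. So $G=\varepsilon$ and $\kappa=\bar\omega u$, which proves \eqref{sol}.

Conversely, the pair \eqref{sol} is of class $C^4\times C^2$ and has $\kappa=\bar\omega u$. Thus $G=\varepsilon$ and $H=\varepsilon\kappa$, so $m\equiv0$, $\lambda\equiv0$ and \eqref{bal} holds. The conditions at $s=0$ are clear. Those at $s=1$ follow from $\kappa(1)=\kappa_s(1)=0$, which holds because $\kappa$ contains the factor $\mu$.
\end{proof}

\section{The stationary reachability problem}\label{Sec:Reach}
Following \cite[Section 3.1]{CLL}, we now replace $\bar\omega$ in \eqref{sol} by a constant $k>0$. We identify the plane with $\CC$, rotated so that $-e_2$ becomes $1$. A control $u$ then produces the Dubins curve
$$
q(s)=\int_0^s e^{i\theta}\,d\xi,\qquad\theta(s)=k\int_0^s u\,d\xi,\qquad\mbox{with tip}\quad E(u):=q(1).
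$$
Let $\mathcal U$ be the set of measurable $u:[0,1]\to[-1,1]$. We consider three sets of tips:
\begin{enumerate}
\item[-] $R_k=E(\mathcal A)$, where $\mathcal A=\{u\in\mathcal U\cap C^2([0,1])\mid u(1)=u_s(1)=0\}$;
\item[-] $R_k'$, the set of tips of piecewise continuous controls in $\mathcal U$;
\item[-] $\Gamma_k$, the set of tips of controls equal to $\bar u\in\{\pm1\}$ up to some $\bar s\in[0,1]$, and afterwards equal to $0$ (type $CL$) or to $-\bar u$ (type $CC$).
\end{enumerate}

\subsection{Reachability}
All these sets lie in the closed unit disc. So the point $1=E(0)\in R_k$ is not interior to $R_k'$, and the identity $R_k=\inte R_k'$ of \cite[Proposition 3]{CLL} needs correction.

\begin{proposition}\label{reach}
For every $k>0$:
\begin{enumerate}
\item[(i)] $R_k'$ is compact and is the closure of $R_k$, and $R_k'\setminus\Gamma_k\subseteq\inte R_k=R_k\setminus\{1\}$. In particular, $\partial R_k$ and $\partial R_k'$ are contained in $\Gamma_k$.
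\item[(ii)] $R_k=\bigcup_{0<j<k}R_j'$.
\end{enumerate}
Moreover, $R_k=\inte R_k'\cup\{1\}$ for all but countably many $k$.
\end{proposition}

The proof rests on two lemmas. Call $u\in\mathcal U$ \emph{extremal} if, for some $\alpha\in\RR$, the function
$$h(s)=\operatorname{Im}\big(e^{-i\alpha}(q(s)-q(1))\big)$$
satisfies $u=\sgn h$ almost everywhere on $\{h\ne0\}$. Note that $h$ is the signed distance from a line through the tip. On an interval where $|u|<1$, an extremal curve lies in this line. Therefore
\begin{equation}\label{slack}
\mbox{an extremal control vanishes a.e.\ on every interval on which }|u|<1.
\end{equation}
The set $\mathcal A^\circ=\{u\in\mathcal A\mid\max|u|<1\}$ is convex and $L^1$-dense in $\mathcal U$. Put $S=E(\mathcal A^\circ)$.

\begin{lemma}\label{open}
If $u\in\mathcal U$ is not extremal, then $E(u)\in\inte S$.
\end{lemma}
\begin{proof}
Taylor's formula and Fubini's theorem give, uniformly for $v\in\mathcal U$,
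$$
E(v)=E(u)+\Lambda(v-u)+O(\|v-u\|_{L^1}^2),\qquad\Lambda w:=ik\int_0^1(q(1)-q(s))\,w(s)\,ds .
$$
The convex set $\Lambda(\mathcal U-u)\subset\CC$ contains $0$. If $0$ were on its boundary, a supporting line would give an $\alpha$ such that
$$\operatorname{Re}\big(e^{-i\alpha}\Lambda(v-u)\big)=k\int_0^1h\,(v-u)\,ds\le0\qquad\mbox{for all }v\in\mathcal U.$$
Taking $v=\sgn h$ would show that $u$ is extremal. So $0$ is an interior point.

By density, three controls in $\mathcal A^\circ$ are sent by $v\mapsto\Lambda(v-u)$ to the vertices of a triangle $\Delta$ with $0\in\inte\Delta$. Their convex combinations give an affine map $x\mapsto v_x$ from $\Delta$ to $\mathcal A^\circ$ with $\Lambda(v_x-u)=x$. For small $\delta>0$, choose $w\in\mathcal A^\circ$ with $\|w-u\|_{L^1}\le\delta^2$. Then
$$F(x):=E\big((1-\delta)w+\delta v_x\big)=E(u)+\delta x+O(\delta^2)\qquad\mbox{uniformly on }\Delta.$$
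If $|p-E(u)|\le\delta^2$, the continuous map $x\mapsto x+(p-F(x))/\delta$ has values of size $O(\delta)$, so it sends $\Delta$ into itself. Brouwer's theorem gives a fixed point $x$, and $p=F(x)\in S$.
\end{proof}

\begin{lemma}\label{ext}
Every $p\in E(\mathcal U)\setminus\Gamma_k$ is the tip of a non-extremal control.
\end{lemma}
\begin{proof}
Let $p=E(u)$. We may assume that $u$ is extremal. With $\varphi=\theta-\alpha$ we have $h_s=\sin\varphi$, so $\sin\varphi=0$ almost everywhere on $\{h=0\}$. The Lipschitz function $\cos\varphi+k|h|$ thus has zero derivative almost everywhere, and
$$\cos\varphi+k|h|=c:=\cos\varphi(1).$$
Off the line $\{h=0\}$, the curve consists of circular arcs of radius $1/k$.

Suppose that $|c|=1$. Then $q_s=ce^{i\alpha}$ at every zero of $h$. Let $s_0$ be the first zero. Each later excursion from the line starts tangentially, so it is a full circle and contributes no displacement. If there are $n$ such circles, then
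$$p=q(s_0)+(1-s_0-2\pi n/k)\,q_s(s_0).$$
This is the tip of a $CL$ control with $\bar s=s_0+2\pi n/k$, contrary to $p\notin\Gamma_k$.

Hence $|c|<1$, and all zeros of $h$ are simple. So $u$ alternates between $1$ and $-1$. Each arc between consecutive zeros turns through the same angle $2\pi-2\arccos c$ in absolute value. Since $u$ is not of type $CC$, the function $h$ has at least three zeros in $(0,1]$; let $s_1<s_2<s_3$ be the first three. By symmetry, assume that $u=1$ on $(0,s_1)$. Then $\theta(s_1)=\theta(s_3)=:a$.

For small $\delta>0$, the angle $\theta$ sweeps $[a-k\delta,a]$ at speed $k$ on each of
$$[s_1-\delta,s_1],\qquad[s_1,s_1+\delta],\qquad[s_3-\delta,s_3].$$
Delete these three intervals, and put in place of the last one an interval of length $3\delta$ with control $1/3$. The values of $\theta$ on the retained pieces do not change. Three sweeps at speed $k$ have become one sweep at speed $k/3$, so the length and the tip $\int_0^1e^{i\theta}ds$ are also unchanged. By \eqref{slack}, the new control is not extremal.
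\end{proof}

\begin{proof}[Proof of Proposition \ref{reach}]
The angles $\theta$ range over all $k$-Lipschitz functions vanishing at $0$, so $E(\mathcal U)$ is compact by the Arzel\`a--Ascoli theorem. The lemmas give $E(\mathcal U)\setminus\Gamma_k\subseteq\inte S$. Since $S\cup\Gamma_k\subseteq R_k'$, we get $R_k'=E(\mathcal U)$, which is the closure of $R_k$ by density. A nonzero $u\in\mathcal A$ is continuous and vanishes at $1$, so $0<|u|<1$ on some interval. By \eqref{slack} and Lemma \ref{open}, $E(u)\in\inte S$. Thus $R_k=S$ and $\inte R_k=R_k\setminus\{1\}$. This proves (i).

Rescaling the control shows that $S\subseteq\bigcup_{j<k}R_j'$. Conversely, a point of $R_j'$ with $j<k$ equals $E(u)$ for some $u$ with $|u|\le j/k$. By \eqref{slack}, either $u=0$ almost everywhere or $u$ is not extremal. In both cases $E(u)\in S$. This proves (ii).

Finally, (i) gives $R_k\subseteq\inte R_k'\cup\{1\}$. If equality fails, there are a point $p\notin R_k$ and an open disc $B$, with rational center and radius, such that $p\in B\subseteq R_k'$. By (ii), $k=\min\{j\mid B\subseteq R_j'\}$. So $B$ determines $k$, and there are only countably many such discs.
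\end{proof}

\subsection{An exceptional curvature bound}
The exceptions in Proposition \ref{reach} cannot be removed. One of them occurs when the hole of $R_k'$ closes.

\begin{proposition}
There is $k>2\pi$ such that $\inte R_k'\not\subseteq R_k$.
\end{proposition}
\begin{proof}
Every $p$ with $|p|<1$ lies in some $R_k'$: reach $p$ by a smooth curve of length less than $1$ with initial tangent $1$, and append a full circle of the missing length. The sets $R_k'$ are compact and increasing, $E(u)$ is $1$-Lipschitz in $k$, and $E(u)\to1$ uniformly as $k\to0$. So $K(p)=\min\{k>0\mid p\in R_k'\}$ exists. By Proposition \ref{reach}, $p\in R_k$ if and only if $K(p)<k$. Hence $K$ is upper semicontinuous on the open unit disc, and $p\in\Gamma_{K(p)}$.

For $\bar u=1$, put $\tau=k\bar s$ and $\beta=k/2-\tau$. The tips of types $CL$ and $CC$ satisfy
$$
kE_{CL}=i(1-e^{i\tau})+(k-\tau)e^{i\tau},\qquad kE_{CC}=2\sin\tau+\sin2\beta+2i(\cos^2\beta-\cos\tau),
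$$
and $\bar u=-1$ gives their conjugates. For $k=2\pi$ we have $\pi E_{CC}=(1-\cos\tau)e^{i(\tau-\pi/2)}$. Therefore $K\le2\pi$ on the boundary of the compact set
$$D=\{re^{i\psi}\mid|\psi|\le\pi/2,\ 0\le\pi r\le1-\sin|\psi|\}.$$
It suffices to show that $K(1/12)>2\pi$. Indeed, $1/12\in D$, so $K$ then attains its maximum $k>2\pi$ over $D$ at an interior point of $D$, and this point lies in $\inte R_k'\setminus R_k$.

Let $k\le2\pi$. We check that $1/12\notin\Gamma_k$. If $E_{CL}$ is real, then either $\tau=0$ and $E_{CL}=1$, or $kE_{CL}=\tau-k\le0$. If $E_{CC}$ is real, then $\cos^2\beta=\cos\tau$, and so
$$\sin^22\beta=4\cos\tau\,(1-\cos\tau)\le2\sin^2\tau .$$
If also $E_{CC}>0$, it follows that $0<\tau\le\pi/2$ and $kE_{CC}\ge(2-\sqrt2)\sin\tau>\tau/3$. Moreover $k\le4\tau$, since otherwise $\tau<\beta\le\pi-\tau$ and $\cos^2\beta\le\cos^2\tau<\cos\tau$. Hence $E_{CC}>1/12$, as required.
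\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.
\bibitem{Antman} S. S. Antman, \emph{Nonlinear Problems of Elasticity}, Springer, 1995.
\bibitem{Bae} J. Bae, J. H. Bai, B.-Y. Lee, J.-Y. Lee and C.-H. Lee, \emph{On the reachability of 3-dimensional paths with a prescribed curvature bound}, arXiv:2403.18707.
\bibitem{CLL} S. Cacace, A. C. Lai and P. Loreti, \emph{Modeling and optimal control of an octopus tentacle}, arXiv:1811.08229 (2018). Journal version: SIAM J. Control Optim. 58 (2020), 59--84.
\bibitem{CLL2} S. Cacace, A. C. Lai and P. Loreti, \emph{Control strategies for an octopus-like soft manipulator}, Proceedings of ICINCO 2019, vol. 1, 82--90.
\bibitem{CLL3} S. Cacace, A. C. Lai and P. Loreti, \emph{Optimal reachability and grasping for a soft manipulator}, arXiv:2002.05476.
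\bibitem{CH} E. J. Cockayne and G. W. C. Hall, \emph{Plane motion of a particle subject to curvature constraints}, SIAM J. Control 13 (1975), 197--220.
\bibitem{Moser} R. Moser, \emph{Structure and classification results for the $\infty$-elastica problem}, arXiv:1908.01569.
\bibitem{PPF} V. S. Patsko, S. G. Pyatko and A. A. Fedotov, \emph{Three-dimensional reachability set for a nonlinear control system}, J. Comput. Syst. Sci. Int. 42 (2003), 320--328.
\bibitem{Wang} T. Wang, U. Halder, E. Gribkova, R. Gillette, M. Gazzola and P. G. Mehta, \emph{A sensory feedback control law for octopus arm movements}, arXiv:2204.00717.
\end{thebibliography}

\end{document}
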